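\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[title]{appendix}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\Ind}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\yhat}{\hat{y}}
\newcommand{\ytilde}{\tilde{y}}
\newcommand{\onev}{\mathbf{1}}
\newcommand{\zerov}{\mathbf{0}}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Mistake Bound for Bandit Boost-by-Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the mistake bound of BanditBBM, the optimal online multiclass boosting algorithm for bandit feedback of \citet{zjt}. The existing proof rests on an estimate of the sample weights that comes from the Berry--Esseen theorem. We observe that each sample weight is a fixed multiple of the covariance between an indicator and a binomial variable, so the Cauchy--Schwarz inequality bounds it directly. The rest of the proof needs only Markov's inequality and the union bound. The resulting bound has explicit constants, and its excess term is smaller than the original one by a factor of the number of labels.
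\end{abstract}

\section{INTRODUCTION}

We revisit online multiclass boosting under bandit feedback. A learner guesses one of $k$ labels for each example in a stream and is told only whether the guess was right \citep{banditron}. A boosting algorithm makes these guesses by pooling $N$ weak learners, each of which beats random guessing by a small edge $\gamma$.

The boost-by-majority algorithm of \citet{freund} was brought online by \citet{bkl}. Using the potential functions of \citet{ms}, \citet{jgt} extended it to $k$ labels, and \citet{zjt} adapted that extension to bandit feedback under the name BanditBBM. Their main theorem (Theorem 3.2 there) says that with exploration rate $\rho$, BanditBBM makes at most
\begin{equation}
\label{eq:original}
(k-1)e^{-\gamma^2N/2}\,T+2\rho T+\tilde O\Big(\frac{k^{7/2}\sqrt N}{\rho}\Big)
\end{equation}
mistakes in $T$ rounds, with high probability. This is the theorem we prove. Their paper also has a separate, suboptimal bound for an adaptive algorithm, which we do not treat. Later reductions from boosting to online convex optimization \citep{bh,rt} concern other algorithms and other weak learning conditions.

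The hard part of \eqref{eq:original} is the factor $\sqrt N$. It requires showing that the $n$th weak learner from the end never receives a sample weight larger than order $1/\sqrt n$. With two labels the weight is a binomial probability, which \citet{bkl} bound by the Berry--Esseen theorem. With $k$ labels it has no simple closed form. \citet[Lemma 10]{jgt} split it into differences of potentials, bound each difference through near ties between pairs of labels, and apply the Berry--Esseen theorem to each near tie. \citet{zjt} quote this estimate, and we know of no other proof of \eqref{eq:original}.

We replace all of these steps by one identity. Let the last $n$ votes be random. Then the weight is a fixed multiple of the covariance between the indicator that the true label loses and the number of random votes it receives. Cauchy--Schwarz bounds this covariance for all labels at once, with no analysis of near ties and no normal approximation. It also turns $k^{7/2}$ in \eqref{eq:original} into $k^{5/2}$.

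The covariance idea comes from the study of Boolean functions. It is a classical way to show that a monotone function of $n$ bits has total influence $O(\sqrt n)$ \citep{fk,odonnell}; see \citet{cerf} for an exposition. The identity is a form of the Margulis--Russo formula, which \citet{km} develop for larger alphabets. Our contribution is to recognize the multiclass boosting weight as such a covariance. The telescoping of potentials is that of \citet{bkl} and \citet{jgt}, and the two tail bounds use Chernoff's method. We prove all of these steps in full.

\section{PRELIMINARIES}

Write $[k]=\{1,\dots,k\}$, where $k\ge2$. The symbols $e_l$, $\onev$, and $\zerov$ stand for the $l$th basis vector, the all-ones vector, and the zero vector of $\reals^k$, and $\Ind(\cdot)$ is an indicator. Ties in $\argmax$ are resolved by any fixed rule. The notation $\tilde O$ hides dependence on $\log\frac1\delta$. The setting, the weak learning condition, and the algorithm below are those of \citet{zjt}.

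\subsection{Problem Setting}

In round $t\in[T]$, a possibly adaptive adversary picks an example $x_t$ with a label $y_t\in[k]$ and shows only $x_t$. Weak learners $WL^1,\dots,WL^N$ cast votes $h^1_t,\dots,h^N_t\in[k]$. The booster announces a label $\ytilde_t$ and learns $\Ind(\ytilde_t\ne y_t)$. It then trains each weak learner by sending it a cost vector in $\reals^k$. We want to bound $\sum_t\Ind(\ytilde_t\ne y_t)$.

\subsection{Unbiased Estimate of the Zero-One Loss}

Fix $\rho\in(0,1)$. The booster first forms a tentative label $\yhat_t$. It then draws $\ytilde_t$ from the distribution $\pi_t$ that gives mass $1-\rho$ to $\yhat_t$ and mass $\rho/(k-1)$ to each other label. The feedback suffices to compute the bounded vector $\hat l_t$ with entries
\begin{equation}
\label{eq:estimator}
\hat l_{t,j}
=\frac{\Ind(\ytilde_t=y_t)}{\pi_{t,\ytilde_t}}\,\Ind(j\ne y_t)\,\Ind(j\ne\yhat_t)
+\frac{\Ind(\ytilde_t=\yhat_t)}{\pi_{t,\ytilde_t}}\,\Ind(j\ne y_t)\,\Ind(j=\yhat_t).
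\end{equation}
Both fractions have mean one over the draw of $\ytilde_t$, so $\onev-\hat l_t$ has mean $e_{y_t}$. For a matrix $C$ fixed before the draw, $C(\onev-\hat l_t)$ is therefore an unbiased estimate of column $y_t$ of $C$.

\section{ALGORITHM}

\subsection{Bandit Weak Learning Condition}

For an edge $\gamma\in[0,1)$, put
\[
q=\frac{1-\gamma}{k},\qquad p=q+\gamma .
\]
The baseline $u^y_\gamma$ is the distribution on $[k]$ with mass $p$ on $y$ and mass $q$ on each other label. In particular, $1-p=(k-1)q$. If a cost vector $c$ is minimal at the true label $y$, its \emph{weight} is $\sum_l(c_l-c_y)$. In the next definition, $d_t$ is the product of the sample weight and the normalized cost vector of \citet{zjt}.

\begin{definition}[BanditWLC]
Let $\delta\in(0,1)$ and $S\ge0$. Suppose a learner observes bounded, unbiased estimates of adaptively chosen vectors $d_t\in\reals^k_+$ with $d_{t,y_t}=0$ and $\|d_t\|_1\le1$. The learner and the adversary satisfy BanditWLC$(\gamma,\delta,S)$ if, with probability at least $1-\delta$, the learner's predictions $h_t$ obey
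\[
\sum_{t=1}^T d_{t,h_t}\le\sum_{t=1}^T d_t\cdot u^{y_t}_\gamma+S.
\]
\end{definition}

As in the earlier papers, the condition is applied to other costs after shifting and scaling them. If each $c_t$ is minimal at $y_t$ and has weight at most $W$, one takes $d_t=(c_t-c_{t,y_t}\onev)/W$. The shift cancels, and the condition reads
\begin{equation}
\label{eq:wlc}
\sum_{t=1}^T\big(c_{t,h_t}-c_t\cdot u^{y_t}_\gamma\big)\le SW .
\end{equation}
This inequality is all that we use about the weak learners. \citet{zjt} apply it with $W$ equal to the largest weight that occurs, which implies it for every larger $W$.

\subsection{BanditBBM Details}

Given a label $y$, let $Z_1,Z_2,\dots$ be independent draws from $u^y_\gamma$, and let $X_n=e_{Z_1}+\dots+e_{Z_n}$ be the tally of the first $n$ draws. The potential of a vote vector $s$ is the probability that $y$ loses after $n$ more random votes:
\[
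\phi^y_0(s)=\Ind(\argmax_l s_l\ne y),\qquad \phi^y_n(s)=\E\,\phi^y_0(s+X_n).
\]
Conditioning on one draw gives the usual recursion
\begin{equation}
\label{eq:recursion}
\phi^y_n(s)=\E_{l\sim u^y_\gamma}\,\phi^y_{n-1}(s+e_l).
\end{equation}

\begin{algorithm}[ht]
\caption{BanditBBM \citep{zjt}}
\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Collect the votes on $x_t$ and set $s^i_t=\sum_{j\le i}e_{h^j_t}$ for $0\le i\le N$
\STATE Set $\yhat_t=\argmax_l s^N_{t,l}$ and announce $\ytilde_t\sim\pi_t$
\STATE Form $\hat l_t$ from the feedback by \eqref{eq:estimator}
\STATE For each $i\in[N]$, train $WL^i$ on $C^i_t(\onev-\hat l_t)$, where $C^i_t[l,r]=\phi^r_{N-i}(s^{i-1}_t+e_l)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, $WL^i$ is trained on an unbiased estimate of the vector $c^i_t$ with entries
\begin{equation}
\label{eq:cost}
c^i_{t,l}=\phi^{y_t}_{N-i}(s^{i-1}_t+e_l).
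\end{equation}
Lemma~\ref{lem:weight} shows that $c^i_t$ is minimal at $y_t$ and has weight at most $W_{N-i+1}$, where
\begin{equation}
\label{eq:W}
W_n=\frac{k}{2\sqrt{(1-\gamma)pn}} .
\end{equation}
The normalization behind \eqref{eq:wlc} can thus be done without knowing $y_t$. One subtracts from each column of $C^i_t$ its diagonal entry and divides by $W_{N-i+1}$.

\subsection{Mistake Bound of BanditBBM}

We state the bound for a general $S$. It is proved in Appendix~\ref{app:main}.

\begin{theorem}[Mistake Bound of BanditBBM]
\label{thm:main}
Let $0\le\gamma<1$, and suppose that every weak learner satisfies BanditWLC$(\gamma,\delta,S)$. For all $T$ and $N$, with probability at least $1-(N+1)\delta$,
\[
\sum_{t=1}^T\Ind(\ytilde_t\ne y_t)
\le(k-1)e^{-\frac{\gamma^2N}{2(p+q)}}\,T+2\rho T
+kS\sqrt{\frac{N}{(1-\gamma)p}}+\log\frac1\delta .
\]
\end{theorem}

Since $p+q\le1$ and $p\ge1/k$, the right side is at most
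\[
(k-1)e^{-\gamma^2N/2}\,T+2\rho T+\frac{k^{3/2}\sqrt N\,S}{\sqrt{1-\gamma}}+\log\frac1\delta .
\]
\citet{zjt} state \eqref{eq:original} under the assumption $S=\tilde O(k/\rho)$, and the weight estimate that they quote assumes $\gamma<1/2$ \citep[see][Corollary 3]{jgt}. Under these assumptions the last two terms are $\tilde O(k^{5/2}\sqrt N/\rho)$. This gives \eqref{eq:original} with a factor of $k$ to spare. The same conclusion holds for any $\gamma$ bounded away from $1$. At $\gamma=1$ the bound \eqref{eq:original} itself fails, as Appendix~\ref{app:endpoint} shows.

The proof also sharpens the sample complexity under full information, where the booster predicts $\yhat_t$ and the terms $2\rho T+\log\frac1\delta$ disappear. Let $0<\gamma\le1/2$ and $\epsilon\in(0,1)$. Put $L=\log(2k/\epsilon)$ and $N=\lceil4pL/\gamma^2\rceil$. Since $p+q\le2p$ and $N\le5pL/\gamma^2$, the number of mistakes is at most
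\[
\frac{\epsilon T}{2}+\frac{kS\sqrt{10L}}{\gamma}.
\]
So error rate $\epsilon$ is reached after $O(kS\sqrt L/(\epsilon\gamma))$ rounds. This is within a factor $O(\sqrt L)$ of the lower bound $\Omega(kS/(\epsilon\gamma))$ of \citet[Theorem 4]{jgt}, which holds for $\gamma<1/4$ and $S\ge k\log(1/\delta)/\gamma$. \citet{foster} already matched that lower bound up to logarithmic factors, with a different algorithm that uses $\tilde O(1/(\epsilon\gamma^2))$ weak learners.

\begin{appendices}

\section{DETAILED PROOFS}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

We begin with the bound on the weights.

\begin{lemma}
\label{lem:weight}
For any $n\ge1$, $s\in\reals^k$, and $y\in[k]$, the vector $c$ with entries $c_l=\phi^y_{n-1}(s+e_l)$ is minimal at $y$, and its weight $w=\sum_l(c_l-c_y)$ is at most $W_n$.
\end{lemma}

\begin{proof}
Let $l\ne y$. If $y$ wins the tally $v+e_l$, then $v_y\ge v_j$ for all $j$, so $y$ is the unique maximizer of $v+e_y$. Hence $\phi^y_0(v+e_y)\le\phi^y_0(v+e_l)$. Taking $v=s+X_{n-1}$ and averaging gives $c_y\le c_l$.

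Now let
\[
F=\phi^y_0(s+X_n),\qquad B=\sum_{j=1}^n\Ind(Z_j=y).
\]
For every $j$ we have $\E[F\mid Z_j=y]=c_y$. By \eqref{eq:recursion}, $\E F=c\cdot u^y_\gamma=c_y+qw$. Therefore
\[
\Cov(F,B)=\sum_{j=1}^n p\,\big(\E[F\mid Z_j=y]-\E F\big)=-npq\,w .
\]
Since $F$ is an indicator, $\Var F\le1/4$. Since $B$ is binomial, $\Var B=np(1-p)\le npqk$. The Cauchy--Schwarz inequality gives $npq\,w\le\frac12\sqrt{npqk}$, that is, $w\le\frac12\sqrt{k/(npq)}=W_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma~\ref{lem:weight}, inequality \eqref{eq:wlc} applies to $WL^i$ with $W=W_{N-i+1}$. By \eqref{eq:cost} and \eqref{eq:recursion}, it says that with probability at least $1-\delta$,
\[
\sum_{t=1}^T\Big(\phi^{y_t}_{N-i}(s^i_t)-\phi^{y_t}_{N-i+1}(s^{i-1}_t)\Big)\le SW_{N-i+1}.
\]
Sum over $i$. The left side telescopes, and $\sum_{n=1}^Nn^{-1/2}\le2\sqrt N$. So with probability at least $1-N\delta$,
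\begin{equation}
\label{eq:telescope}
\sum_{t=1}^T\Ind(\yhat_t\ne y_t)=\sum_{t=1}^T\phi^{y_t}_0(s^N_t)
\le\sum_{t=1}^T\phi^{y_t}_N(\zerov)+kS\sqrt{\frac{N}{(1-\gamma)p}} .
\end{equation}

A label $y$ loses the tally $X_N$ only if $X_{N,l}\ge X_{N,y}$ for some $l\ne y$. Since $p\ge q$, the union bound and Markov's inequality give
\begin{equation}
\label{eq:initial}
\phi^y_N(\zerov)
\le\sum_{l\ne y}\E\,(p/q)^{(X_{N,l}-X_{N,y})/2}
=(k-1)\big(1-p-q+2\sqrt{pq}\big)^N
\le(k-1)e^{-\frac{\gamma^2N}{2(p+q)}} .
\end{equation}
The last step uses $p+q-2\sqrt{pq}=\gamma^2/(\sqrt p+\sqrt q)^2\ge\gamma^2/(2(p+q))$.

Finally, let $R=\sum_t\Ind(\ytilde_t\ne\yhat_t)$. Each summand equals one with probability $\rho$, whatever the past, so $\E e^R=(1+(e-1)\rho)^T\le e^{2\rho T}$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}
\label{eq:explore}
R\le2\rho T+\log\tfrac1\delta .
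\end{equation}
Since $\sum_t\Ind(\ytilde_t\ne y_t)\le\sum_t\Ind(\yhat_t\ne y_t)+R$, the theorem follows from \eqref{eq:telescope}, \eqref{eq:initial}, and \eqref{eq:explore}.
\end{proof}

\subsection{The Endpoint $\gamma=1$}
\label{app:endpoint}

This example is not part of the proof. It shows why $\gamma=1$ must be excluded from \eqref{eq:original}.

Take $\gamma=1$, $k=2$, $\rho=1/10$, $S=k/\rho=20$, $N=2m+1$, and $T=(m+1)S$. Every random vote $Z_j$ is now correct. Hence $c^i_t$ has weight one if exactly $m$ of the first $i-1$ votes are wrong, and weight zero otherwise.

Let the first $m$ learners always vote wrongly; their weights are always zero. Split the rounds into $m+1$ blocks of length $S$, and let $WL^{m+j}$ vote wrongly exactly in block $j$. Every learner then satisfies \eqref{eq:wlc} with $W$ equal to its largest weight. Yet the majority is wrong in every round, so the booster makes $(0.9+o(1))T$ mistakes with probability tending to one as $m\to\infty$. With $\delta=N^{-2}$, the bound \eqref{eq:original} would allow only $(0.2+o(1))T$.

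\end{appendices}

\end{document}
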